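\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\absorb}{\textsc{MaxMinAbsorb}\xspace}
\newcommand{\topdecay}{\textsc{TopDecay}\xspace}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rwd}{\mathsf{RWD}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eps}{\varepsilon}

\title{Representative Slates in Liquid Democracy:\\ Hardness of Approximation Despite Vacant Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \absorb rule selects $k$ participants of a delegation network so as to maximize the least number of votes that any of them absorbs, when votes travel without decay. It is known to be tractable when each voter names at most one proxy, and NP-hard in general. We show that its objective is hard to approximate even for a small fraction of the slate. For all constants $\eps\in(0,1/2)$ and $\beta\ge1$, it is NP-hard to distinguish $n$-voter networks with a slate whose $k$ members all absorb at least $n^{1-\eps}$ votes from networks in which no set has $k/\beta$ members absorbing more than $n^{\eps}$ votes. Under the Exponential Time Hypothesis, the problem remains intractable for $\beta=n^{c/\log\log n}$, with $c>0$ depending on $\eps$. Both results hold for acyclic networks in which at most $n^\eps$ voters name two proxies and nobody names more. In contrast, if votes decay by a fixed factor at each step, then $\Omega(k/\log n)$ seats can be filled efficiently with nearly optimal support.
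\end{abstract}

\section{Introduction}

In \emph{liquid democracy}, a participant may hand their vote to a proxy, who may in turn hand it on. Platforms such as LiquidFeedback \cite{behrens} thus maintain a network that records who relies on whom. One use of this network is to choose a small \emph{slate} of participants who can speak for the electorate, for instance on a panel or in a consultation.

Taking the $k$ most central participants, as in \cite{boldi}, may count the same votes many times, since a vote passes through every node of its delegation chain. Grossi et al.\ \cite{grossi} propose a rule that avoids this. Under their \absorb, a vote stops at the first selected participant it meets, and the slate is chosen so that its weakest member collects as many votes as possible. They compute the rule in polynomial time when each voter has at most one proxy and prove that it is NP-hard on general graphs. They close by asking for a polynomial-time mechanism that retains its properties on general graphs.

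One of these properties, the axiom of Clique-Entitlement, is also satisfied by the efficient rules of Papasotiropoulos et al.\ \cite{papa}. This paper concerns the defining property, namely that each member of the slate has substantial support of their own. The hardness proof in \cite{grossi} separates an optimum of $1$ from an optimum of $1+o(1)$, so it does not exclude even an approximation scheme. It also relies on nearly every seat being filled with a supported member. A platform would presumably settle for much less, say a slate in which one member in a hundred has a thousandth of the optimal support. We are not aware of an earlier result that rules this out.

Related problems give some reason for optimism. Mavroforakis et al.\ \cite{mav} choose $k$ absorbing nodes to shorten a random walk, and approximate the resulting gain within a constant factor. Closer to our question, suppose that we only want many members, each reachable from a given source without meeting another member. This is the problem of finding an out-tree with many leaves, for which Daligault and Thomass\'e \cite{dt} give a $92$-approximation. A large gap in the number of seats must therefore depend on how many votes reach each member, and cannot come from reachability alone.

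Our reduction starts from the gadget of \cite{grossi}, in which the vertices of a graph pass votes to its edges. We amplify its gap by substituting an instance into itself, a technique used for longest paths by Karger et al.\ \cite{kmr} and for maximum binary trees by Chandrasekaran et al.\ \cite{mbt}. The new ingredient is a network on which such substitution works for absorbed votes, even against algorithms that may lose almost all of the support.

\smallskip
\textbf{Our Contributions.}
\emph{First}, we prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule always gives a constant fraction of the seats, however small, a support within a factor $n^{1-\eps}$ of the \absorb optimum. The exponent is best possible, as every slate is within a factor $n$. The result holds for in-trees with at most $n^\eps$ extra edges. \emph{Second}, under the Exponential Time Hypothesis we extend this to an $n^{-c/\log\log n}$ fraction of the seats. \emph{Third}, we deduce the same $n^{1-\eps}$ NP-hardness when the minimum support is replaced by the median, any fixed quantile, or the geometric mean. \emph{Finally}, we show that the absence of decay, which \cite{grossi} assumes for simplicity, is essential. For a fixed decay factor below $1$, filling all seats remains hard to approximate, but $\Omega(k/\log n)$ seats can be filled with support arbitrarily close to the optimum.

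\section{Model and Terminology}

A \emph{delegation graph} is a simple, unweighted directed graph $G=(V,E)$ with $n\ge2$ nodes. A node without outgoing edges is an \emph{endpoint}. We call $G$ \emph{$\eps$-nearly functional} if it is acyclic, has exactly one endpoint, has all out-degrees at most two, and has at most $n^\eps$ nodes of out-degree two. Logarithms are natural unless a base is given.

Fix a set $S\subseteq V$ of \emph{members}. Every node holds one vote, which follows uniformly random outgoing edges until it is at a member or an endpoint. The \emph{support} $\sigma_S(v)$ of $v\in S$ is the expected number of votes that stop at $v$, including its own. More generally, for a \emph{decay factor} $\alpha\in(0,1]$, let
\[
\sigma^\alpha_S(v)=\sum_{\substack{\text{walks }(u_1,\dots,u_\ell,v),\ \ell\ge0\\ u_1,\dots,u_\ell\notin S}}\ \frac{\alpha^\ell}{\prod_{i=1}^{\ell}\deg^+(u_i)} .
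\]
This is the PageRank of $v$ after the outgoing edges of $S$ are deleted, and $\sigma_S=\sigma^1_S$ is its limit as $\alpha\to1$. The value $\rwd^\alpha(v)=\sigma^\alpha_{\{v\}}(v)$ is the \emph{Random Walk Decay} centrality of $v$ \cite{was}. Supports can be computed in polynomial time by solving a linear system. Removing a member never lowers the support of another. We write
\[
\opt^\alpha(G,k)=\max_{|S|=k}\ \min_{v\in S}\ \sigma^\alpha_S(v).
\]
The rule \absorb returns a set attaining $\opt(G,k)=\opt^1(G,k)$, and \topdecay returns $k$ nodes of highest $\rwd^\alpha$ \cite{grossi}. Unless we say otherwise, $\alpha=1$.

We relax the number of seats by a factor $\beta\ge1$ and the support by a factor $\gamma\ge1$.
\begin{description}
\item[$(\beta,\gamma)$-Approximation] On input $(G,k)$, the rule returns a set $S$, of any size, in which at least $k/\beta$ members have support at least $\opt^\alpha(G,k)/\gamma$.
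\end{description}
This covers rules that leave seats vacant, as well as rules that fill all $k$ seats but promise nothing to most of the members. Since $1\le\sigma^\alpha_S(v)$ and $\opt^\alpha(G,k)\le n/k$, returning any $k$ nodes is a $(1,n/k)$-approximation.

The \emph{Exponential Time Hypothesis} (ETH) implies that \textsc{3-Sat} on formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ \cite{ipz}. We use it only in this form.

\section{Limits of Approximating \absorb}
\label{sec:hard}

For $\eps\in(0,1/2)$ and $\beta\ge1$, let \textsc{Gap-Slate}$(\eps,\beta)$ be the problem of distinguishing the following two cases, given an $\eps$-nearly functional graph $G$ and an integer $k$.
\begin{description}
\item[Yes] Some set of $k$ members gives each of them support at least $n^{1-\eps}$.
\item[No] In every set $S\subseteq V$, fewer than $k/\beta$ members have support greater than $n^{\eps}$.
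\end{description}
Our main results are the next two theorems. All theorems are proved in the appendix.

\begin{theorem}\label{thm:np}
For all constants $\eps\in(0,1/2)$ and $\beta\ge1$, \textsc{Gap-Slate}$(\eps,\beta)$ is NP-hard.
\end{theorem}

Under ETH, the factor $\beta$ can be made almost polynomial, even against quasi-polynomial time.

\begin{theorem}\label{thm:eth}
Assume ETH. For every $\eps\in(0,1/2)$ there is $c>0$ such that, for every constant $\tau\ge1$, no algorithm with running time $\exp(O(\log^\tau n))$ solves \textsc{Gap-Slate}$(\eps,n^{c/(\tau\log\log n)})$.
\end{theorem}

These gaps also apply to objectives that are more forgiving than the minimum.

\begin{corollary}\label{cor:approx}
Fix $\eps\in(0,1)$. The following hold even on $\eps$-nearly functional graphs.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $(\beta,n^{1-\eps})$-approximation for any constant $\beta$. Under ETH there is none for $\beta=n^{c/\log\log n}$, for some $c>0$ depending on $\eps$.
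\item[(b)] Fix $\rho\in(0,1]$. Over slates of size $k$, it is NP-hard to approximate within $n^{1-\eps}$ the maximum of the $\lceil\rho k\rceil$-th largest support, and likewise the maximum of the geometric mean of the supports.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply the theorems with $\eps/4$. On a yes-instance, a $(\beta,n^{1-\eps})$-approximation returns at least $k/\beta$ members with support at least $n^{3\eps/4}$, which is impossible on a no-instance. For (b), take $\beta=\max\{1/\rho,4/\eps\}$. Both optima are at least $n^{1-\eps/4}$ on yes-instances. On no-instances they are at most $n^{1/\beta+\eps/4}\le n^{\eps/2}$.
\end{proof}

\subsection*{The Idea behind the Reduction}

Suppose that each vertex of a graph $H$ receives many votes and passes them to nodes representing its edges. A selected edge node is well supported exactly when one of its two vertices is unselected. The best slate thus consists of all edge nodes and a maximum independent set, which gives a small constant gap in the number of seats. We would like to multiply this gap by replacing each node with copies of the whole gadget. There are two obstacles.

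The first is that a selected node stops every vote, whereas a copy containing many members may still let most votes through. We therefore place all copies on one path, the \emph{spine}, and turn the other connections into \emph{shortcuts} that a vote takes only with small probability. A copy in which many members receive votes then stops nearly everything that enters it.

The second obstacle is that some votes always leak, and an algorithm that may lose a factor $n^{1-\eps}$ could be content with the leaks. We deal with this by using \emph{cheap} shortcuts of probability $p$ and \emph{expensive} shortcuts of probability $p^\lambda$, for a large constant $\lambda$ (Figure~\ref{fig:chain}). A vote needs an expensive shortcut to reach a typical copy representing a selected vertex, and also to get past that vertex. Vertices account for only about a $1/\lambda$ fraction of the copies, so a typical member of the intended slate loses a factor $p^{O(1)}$ per level of the recursion. A slate that violates independence loses about $p^\lambda$ on every copy representing a violated edge. The proof makes this comparison precise by bounding a small power sum of the absorption probabilities.

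\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  cp/.style={draw,minimum size=0.45cm,fill=black!10},
  rw/.style={draw,rounded corners,minimum height=0.45cm,font=\small}]
\node[rw] (r0) at (0,0) {$R_0$};
\node (d1) at (1.3,0) {$\cdots$};
\node[cp] (b1) at (2.5,0) {};
\node[cp] (b2) at (3.4,0) {};
\node[cp] (b3) at (4.3,0) {};
\node[rw] (ri) at (5.5,0) {$R_i$};
\node (d2) at (6.8,0) {$\cdots$};
\node[cp] (c1) at (8,0) {};
\node[cp] (c2) at (8.9,0) {};
\node[cp] (c3) at (9.8,0) {};
\node[cp] (c4) at (10.7,0) {};
\node (d3) at (11.9,0) {$\cdots$};
\foreach \x/\y in {r0/d1,d1/b1,b1/b2,b2/b3,b3/ri,ri/d2,d2/c1,c1/c2,c2/c3,c3/c4,c4/d3}
  \draw[->,very thick] (\x) -- (\y);
\draw[->] (r0.north) to[bend left=30] (b1.north);
\foreach \y in {b2,b3} \draw[->,dashed] (r0.south) to[bend right=25] (\y.south);
\foreach \y in {c1,c2,c3,c4} \draw[->] (ri.north) to[bend left=30] (\y.north);
\node at (3.5,0.6) {$B_i$};
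\node at (9.35,-0.6) {$B'_j$};
\end{tikzpicture}
\caption{One level of the construction, shown for a vertex $i$ and an edge $e_j$ containing it. Squares are copies of the previous level and thick arrows form the spine. Thin arcs are cheap shortcuts and dashed arcs are expensive ones.}
\label{fig:chain}
\end{figure}

\section{The Role of the Decay Factor}

In the power metric of \cite{grossi}, $\alpha$ is the probability that a participant lets their delegation stand instead of voting directly. It is therefore natural to select slates with a fixed $\alpha<1$ as well. If nearly all seats must be filled, this does not make the problem easier. The reason is the one-level gadget described above.

\begin{theorem}\label{thm:decayhard}
There is a constant $\beta_0>1$ such that, for every fixed rational $\alpha\in(0,1)$ and every $\eps\in(0,1)$, no polynomial-time $(\beta_0,n^{1-\eps})$-approximation for decay factor $\alpha$ exists unless $\mathrm{P}=\mathrm{NP}$.
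\end{theorem}

With more vacancies, however, the loss in support drops from $n^{1-\eps}$ to almost nothing. It suffices to thin out the slate of \topdecay.

\begin{theorem}\label{thm:decay}
For all rational $\alpha,\eta\in(0,1)$, every graph $G$ and every $k\le n$, one can find in polynomial time a subset $S$ of the \topdecay slate such that
\[
|S|\ \ge\ \frac{k}{2t},\quad\text{where } t=\left\lceil\frac{2\log n}{\eta\log(1/\alpha)}\right\rceil,
\qquad\text{and}\qquad
\min_{v\in S}\sigma^\alpha_S(v)\ \ge\ (1-\eta)\,\opt^\alpha(G,k).
\]
\end{theorem}

For fixed $\alpha<1$ and $\eta$, this is an $(O(\log n),1/(1-\eta))$-approximation. For $\alpha=1$, Corollary~\ref{cor:approx} excludes even an $(O(\log n),n^{1-\eps})$-approximation under ETH.

\section{Conclusions and Discussion}

If the properties to be retained in the question of \cite{grossi} include the members' support, then the answer is negative unless $\mathrm{P}=\mathrm{NP}$. This remains so when the support is relaxed by $n^{1-\eps}$ and the number of seats by any constant. Our instances are obtained from in-trees by giving $n^\eps$ or fewer voters a second proxy, so the tractability of the single-proxy case does not extend to this nearby class. Axioms such as Clique-Entitlement are unaffected by these results.

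The exponent of the loss in support is optimal, but we do not have a matching upper bound on the loss in seats. In particular, we do not know whether an efficient $(n^{\eps},n^{\eps})$-approximation exists for every $\eps>0$ when $\alpha=1$. For fixed $\alpha<1$, it is open whether the factor $O(\log n)$ in Theorem~\ref{thm:decay} can be made constant.

\appendix
\section*{Technical Appendix}

\subsection*{Proof of Theorem~\ref{thm:np}}

We describe a reduction with a depth parameter $D$, which we also use for Theorem~\ref{thm:eth}. After giving the construction, we analyze a single vote in three lemmas, and then add the electorate.

\paragraph{The source problem.}
Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some constant $\delta'>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a $1-\delta'$ fraction of the clauses can be satisfied at once \cite{feige}. Create a triangle for each clause, with one vertex per literal, and join contradictory literals. The resulting graph $H$ has maximum degree at most $6$ and no isolated vertex. Its independence number $\ind(H)$ is the largest number of simultaneously satisfiable clauses. Hence, if $H$ has vertices $1,\dots,N$, then for some rational constant $\delta\in(0,1/3)$ it is NP-hard to distinguish
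\[
\ind(H)=N/3\qquad\text{from}\qquad \ind(H)\le(1/3-\delta)N .
\]
Taking disjoint copies of $H$, we may assume that $N$ exceeds any given constant.

List the edges as $e_1,\dots,e_{3N}$, so that each appears at least once. For a vertex set $A$, let $e(A)$ be the number of indices $j$ with $e_j\subseteq A$. Deleting one vertex from each such edge leaves an independent set, so
\begin{equation}\label{eq:ind}
|A|-e(A)\le\ind(H).
\end{equation}

\paragraph{Parameters.}
Fix the constants $K=\lceil 9/\eps\rceil$ and $\lambda=\lceil 56K/\delta\rceil$, and let $1\le D\le N$. Put
\[
r=\lceil8\log_2N\rceil,\qquad p=2^{-r},\qquad P=p^{-(\lambda+1)},
\]
\[
Q=(3\lambda+1)N^2,\qquad Y=(3\lambda+\tfrac13)N^2,\qquad Z=Y-\tfrac{\delta}{2}N^2 .
\]
Since $N^8\le1/p\le2N^8$, for all sufficiently large $N$ we have
\begin{equation}\label{eq:large}
2QNp\le\tfrac12\sqrt p,\qquad
6\lambda rQ\le\tfrac1p,\qquad
(2\lambda+6)N+1\le\tfrac{\delta}{2}N^2,\qquad
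Q(P+2)\le N^{8\lambda+12}.
\end{equation}
The first inequality implies $2Qp\le1/2$, $(2N+1)p\le1$ and $p\le1/8$.

\paragraph{Chains.}
A \emph{chain} consists of a sequence of \emph{spine nodes} and some shortcuts. The first spine node is its \emph{entry}. Each spine node $x$ has an edge to the next one, denoted $x^+$. For the last spine node, $x^+$ is a node outside the chain, called the \emph{exit}.

A \emph{shortcut} of probability $2^{-j}$ leads from a spine node $x$, its \emph{tail}, to a later spine node $y\ne x^+$, its \emph{head}. It consists of new \emph{auxiliary nodes} $z_1,\dots,z_{j-1}$, the path $(x,z_1,\dots,z_{j-1},y)$, and an edge from every $z_i$ to $x^+$. If none of $x,z_1,\dots,z_{j-1}$ is a member, a vote at $x$ follows the whole path with probability $2^{-j}$, and otherwise moves on to $x^+$. In the former case we say that it \emph{takes} the shortcut. Each spine node is the tail of at most one shortcut. Our shortcuts are \emph{cheap}, with probability $p$, or \emph{expensive}, with probability $p^\lambda$.

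Let $X_0$ be a single spine node. For $1\le d\le D$, the spine of $X_d$ is the concatenation
\[
R_0,\ \ B_1,R_1,\ \ B_2,R_2,\ \ \dots,\ \ B_N,R_N,\ \ B'_1,\dots,B'_{3N}
\]
of the following parts.
\begin{itemize}
\item The \emph{vertex block} $B_i$ consists of $N$ consecutive copies of $X_{d-1}$, and the \emph{edge block} $B'_j$ consists of $\lambda N$ consecutive copies of $X_{d-1}$. Each copy keeps its own shortcuts.
\item The \emph{row} $R_0$ sends one shortcut to the entry of every copy in every vertex block. This shortcut is cheap for the first copy of a block, and expensive for the other $N-1$.
\item For $i\ge1$, the row $R_i$ sends a cheap shortcut to the entry of every copy in every edge block $B'_j$ with $i\in e_j$.
\end{itemize}
A row has one spine node for each shortcut it sends, in the order of the heads. With this order, no head directly follows its tail.

Below, a \emph{copy} in $X_d$ always means one of these copies of $X_{d-1}$. There are $Q$ copies, and the rows have $N^2+6\lambda N^2\le2Q$ spine nodes in total. A vote can enter a copy only at its entry, and can leave it only by moving to its exit. Let $T_d$ be the number of spine nodes of $X_d$. From $T_0=1$ and $T_d\le QT_{d-1}+2Q$ we get $T_d\le5Q^d$. Each spine node has fewer than $\lambda r$ auxiliary nodes, so by \eqref{eq:large} the number $|X_D|$ of all nodes satisfies
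\begin{equation}\label{eq:size}
|X_D|+1\le6\lambda rQ^D\le p^{-D}.
\end{equation}

\paragraph{A single vote.}
Let $S$ be any set of nodes of $X_d$, possibly including auxiliary ones, and start one vote at the entry. Let $h_S(v)$ be the probability that it stops at $v\in S$, and let $q(S)$ be the probability that it reaches the exit. A member $v$ is \emph{live} if $h_S(v)>0$. An auxiliary node can be reached only along the path of its shortcut. Therefore:
\begin{equation}\label{eq:one}
\text{a spine node and its auxiliary nodes include at most one live member.}
\end{equation}

The first lemma says that a chain with many live members stops almost every vote.

\begin{lemma}\label{lem:block}
Let $d\le D$ and let $S$ be a set of nodes of $X_d$. If $q(S)\ge\sqrt p$, then $S$ has at most $P$ live members.
\end{lemma}

\begin{proof}
Fix a spine node $x$. At most $2Qd$ shortcuts have their tail before $x$ and their head after $x$. This follows by induction, since each of them either starts in a row of $X_d$ or belongs to the copy containing $x$. The chain is acyclic, so each shortcut is taken with probability at most $p$. By \eqref{eq:large}, the vote jumps over $x$ with probability at most $2Qdp\le\sqrt p/2$.

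A vote that reaches the exit either jumps over $x$ or passes through it. Hence it passes through $x$ with probability at least $\sqrt p/2$, and in particular $x\notin S$. As $x$ was arbitrary, every live member $v$ is auxiliary. Being live, it is the first member on the path of its shortcut. Thus $h_S(v)\ge(\sqrt p/2)\,p^\lambda\ge p^{\lambda+1}$. The claim follows because these probabilities sum to at most $1$.
\end{proof}

Next we construct the intended slate.

\begin{lemma}\label{lem:yes}
If $\ind(H)=N/3$, then $X_D$ has a set $S$ of $\lceil Y^D/2\rceil$ nodes such that $h_S(v)\ge p^{8D}$ for all $v\in S$.
\end{lemma}

\begin{proof}
Let $I$ be an independent set of size $N/3$. Call a copy \emph{chosen} if it lies in an edge block or in a block $B_i$ with $i\in I$. There are $Y$ chosen copies. Let $S_0$ consist of the node of $X_0$, and obtain $S_d$ by placing $S_{d-1}$ in every chosen copy of $X_d$.

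The rows of $X_d$ and their auxiliary nodes contain no member of $S_d$. So a vote at the start of a row reaches any given spine node of that row with probability at least $1-2Qp\ge1/2$. It follows that the entry of each copy in a vertex block is reached with probability at least $p^\lambda/2\ge p^{\lambda+1}$.

Now consider a copy in $B'_j$, and pick $i\in e_j\setminus I$. With probability at least $p/2$, the vote takes the cheap shortcut to $B_i$. This block has no members, so the vote then reaches the start of $R_i$. From there it takes the shortcut to our copy with probability at least $p/2$. The entry of the copy is thus reached with probability at least $p^2/4\ge p^3$.

Give cost $\lambda+1$ to chosen copies in vertex blocks, and cost $3$ to those in edge blocks. The former make up a $1/(9\lambda+1)$ fraction of the chosen copies, so the average cost is at most $4$. The $Y^D$ members of $S_D$ correspond to the sequences of $D$ chosen copies, one per level. By the Markov property, a member whose sequence has total cost $w$ satisfies $h_{S_D}(v)\ge p^{w}$. The average total cost is at most $4D$, so at least half of the members have total cost at most $8D$. Keep $\lceil Y^D/2\rceil$ of these and remove all others, which lowers none of the remaining probabilities.
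\end{proof}

For the converse, define $\theta>0$ by
\[
p^{(\lambda-1)\theta}=1-1/\lambda ,
\qquad\text{and let}\qquad
\Phi_d=\max_{S}\sum_{v\in S}h_S(v)^\theta ,
\]
where $S$ ranges over all sets of nodes of $X_d$. A live member contributes at most $1$ to this sum, and any other member contributes $0$.

\begin{lemma}\label{lem:no}
If $\ind(H)\le(1/3-\delta)N$, then $\Phi_d\le CZ^d$ for all $d\le D$, where $C=5\cdot2^{4\lambda+6}$.
\end{lemma}

\begin{proof}
We first show that, for $d\ge1$,
\begin{equation}\label{eq:rec}
\Phi_d\le(Z-1)\,\Phi_{d-1}+Q(P+2).
\end{equation}
Fix $S$. For a copy $W$, let $f_W$ be the probability that the vote reaches its entry. Viewing $S\cap W$ as a set of nodes of $X_{d-1}$, we have $h_S(v)=f_W\,h_{S\cap W}(v)$ for $v\in S\cap W$. Call $W$ \emph{blocked} if $q(S\cap W)<\sqrt p$.

By \eqref{eq:one}, the rows and their auxiliary nodes contribute at most $2Q$ to the sum. By Lemma~\ref{lem:block}, the copies that are not blocked contribute at most $QP$ together. A blocked copy $W$ contributes at most $f_W^\theta\,\Phi_{d-1}$. So \eqref{eq:rec} follows once we prove
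\begin{equation}\label{eq:sum}
\sum_{W\text{ blocked}}f_W^\theta\le Z-1 .
\end{equation}

Let $A$ be the set of vertices $i$ for which $B_i$ contains at least $2\lambda$ blocked copies. Since $f_W\le1$, the vertex blocks contribute at most $N|A|+2\lambda N$ to \eqref{eq:sum}, and each edge block contributes at most $\lambda N$. We improve the latter bound for edges inside $A$.

Let $i\in A$. A vote that reaches $R_i$ has either traversed every copy of $B_i$, or taken one of the $N-1$ expensive shortcuts into $B_i$. The first event has probability at most $(\sqrt p)^{2\lambda}=p^\lambda$. Hence $R_i$ is reached with probability at most $Np^\lambda$.

Now let $e_j=\{i,i'\}\subseteq A$, and let $W$ be a blocked copy in $B'_j$ other than the first $2\lambda$ blocked ones. A vote that reaches $W$ has either traversed all earlier copies of $B'_j$, or entered $B'_j$ by a shortcut from $R_i$ or $R_{i'}$. Therefore
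\[
f_W\le p^\lambda+2Np^\lambda\le p^{\lambda-1},
\qquad\text{and so}\qquad f_W^\theta\le1-1/\lambda .
\]
The block $B'_j$ thus contributes at most $2\lambda+(\lambda N-2\lambda)(1-1/\lambda)=\lambda N-(N-2)$. Summing over all blocks and using $e(A)\le3N$, then \eqref{eq:ind}, and then \eqref{eq:large}, we obtain
\begin{align*}
\sum_{W\text{ blocked}}f_W^\theta
&\le N|A|+2\lambda N+3\lambda N^2-(N-2)\,e(A)\\
&\le 3\lambda N^2+N\bigl(|A|-e(A)\bigr)+(2\lambda+6)N\\
&\le Y-\delta N^2+(2\lambda+6)N\ \le\ Z-1 .
\end{align*}
This proves \eqref{eq:sum} and hence \eqref{eq:rec}.

It remains to solve the recurrence. Note that $Z\ge3\lambda N^2$, so $Z\ge N^2$ and $Q\le2Z$. For $d\le4\lambda+6$, \eqref{eq:one} gives $\Phi_d\le T_d\le5Q^d\le CZ^d$. For larger $d$, \eqref{eq:large} gives $Q(P+2)\le N^{8\lambda+12}\le Z^{d-1}$. By \eqref{eq:rec} and induction,
$\Phi_d\le(Z-1)CZ^{d-1}+Z^{d-1}\le CZ^d$.
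\end{proof}

\paragraph{The delegation graph.}
Let $G$ consist of $X_D$, its exit, and $U=p^{-KD}$ further nodes, called \emph{supporters}, each with a single edge to the entry. Set $k=\lceil Y^D/2\rceil$. By \eqref{eq:size} and $K\eps\ge9$,
\begin{equation}\label{eq:n}
N^{8KD}\le U\le n\le2U\le N^{9KD},
\qquad
n^\eps\ge p^{-9D}\ge|X_D|+1 .
\end{equation}
The graph is acyclic and the exit is its only endpoint. All out-degrees are at most two, and only nodes of $X_D$ have out-degree two. So $G$ is $\eps$-nearly functional. It can be built in time polynomial in $n$.

Suppose that $\ind(H)=N/3$. By \eqref{eq:n}, every member of the set from Lemma~\ref{lem:yes} has support at least
\[
Up^{8D}\ge np^{8D}/2\ge np^{9D}\ge n^{1-\eps},
\]
so $(G,k)$ is a yes-instance.

Suppose instead that $\ind(H)\le(1/3-\delta)N$. Let $S$ be any set of nodes of $G$, and let $S'$ be its part in $X_D$. A selected supporter has support $1$. A member $v\in S'$ has support at most $Uh_{S'}(v)+|X_D|$. If this exceeds $n^\eps$, then $h_{S'}(v)>1/U$ by \eqref{eq:n}. At most $U^\theta\Phi_D$ members satisfy this inequality. Allowing also for the exit, Lemma~\ref{lem:no} shows that at most $1+CU^\theta Z^D$ members have support greater than $n^\eps$.

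Put $g=\delta/(14\lambda)$. We have $Z/Y=1-\delta/(6\lambda+2/3)\le e^{-2g}$. Moreover, as $\lambda\ge56K/\delta$,
\[
U^\theta=\Bigl(1+\frac1{\lambda-1}\Bigr)^{KD/(\lambda-1)}
\le\exp\Bigl(\frac{KD}{(\lambda-1)^2}\Bigr)
\le\exp\Bigl(\frac{4KD}{\lambda^2}\Bigr)\le e^{gD}.
\]
Since $Ye^{-g}\ge1$, the number of members with support greater than $n^\eps$ is at most
\begin{equation}\label{eq:gap}
1+Ce^{-gD}Y^D\ \le\ 2(C+1)\,e^{-gD}\,k .
\end{equation}
The constants $C$ and $g$ depend only on $\eps$. Choose a constant $D$ with $2(C+1)e^{-gD}<1/\beta$, and take $N\ge D$. Then $(G,k)$ is a no-instance. By \eqref{eq:n}, the reduction runs in polynomial time.\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:eth}}

Take a \textsc{3-Sat} formula with $s$ clauses, where $s$ is sufficiently large. The NP-hardness reduction to the source problem, followed by taking disjoint copies if needed, produces a graph $H$ with $s\le N\le s^\kappa$, for an absolute constant $\kappa$. Apply the construction above with $D=\lceil s^{1/(2\tau)}\rceil\le N$.

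By \eqref{eq:n}, $D\le\log n\le9KD\log N$. The first inequality gives $\log\log n\ge(\log s)/(2\tau)\ge(\log N)/(2\tau\kappa)$. Together with the second, this yields
\[
D\ \ge\ \frac{\log n}{9K\log N}\ \ge\ \frac{\log n}{18K\kappa\tau\log\log n}.
\]
Let $c=g/(36K\kappa)$, which depends only on $\eps$. For large $s$,
\[
2(C+1)e^{-gD}<e^{-gD/2}\le n^{-c/(\tau\log\log n)} .
\]
By \eqref{eq:gap}, unsatisfiable formulas are mapped to no-instances of \textsc{Gap-Slate}$(\eps,n^{c/(\tau\log\log n)})$. Satisfiable formulas are mapped to yes-instances as before. An algorithm with running time $\exp(O(\log^\tau n))$ would therefore decide the formula in time $\exp(O(\sqrt s\,\log^\tau s))=2^{o(s)}$, including the time to build $G$. This contradicts ETH.\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:decayhard}}

We add supporters to a simplified form of the gadget in \cite{grossi}. Take $H$, $\delta$ and $e_1,\dots,e_{3N}$ as in the proof of Theorem~\ref{thm:np}. Create a node for each vertex $i$ and a node for each index $j$, with an edge from the former to the latter whenever $i\in e_j$. Give each vertex node $M=N^{\lceil3/\eps\rceil}$ supporters of its own. Then $M\le n=NM+4N\le5NM$. Let $k=3N+N/3$ and $\beta_0=1+\delta/4$.

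If $\ind(H)=N/3$, select a maximum independent set and all edge nodes. Every edge node has an unselected in-neighbour, whose out-degree is at most $3N$. Hence every member has support at least $\alpha^2M/(3N)\ge\alpha^2n/(15N^2)$. For large $N$ this exceeds $n^{1-\eps}$, because $n^\eps\ge N^3$. A $(\beta_0,n^{1-\eps})$-approximation must then return at least $k/\beta_0\ge k(1-\delta/4)>k-\delta N$ members with support greater than $1$.

If $\ind(H)\le(1/3-\delta)N$, take any set of members, and let $A$ be the set of its vertex nodes. Selected supporters have support $1$, and so do selected edge nodes with $e_j\subseteq A$. By \eqref{eq:ind}, at most $|A|+3N-e(A)\le k-\delta N$ members have support greater than $1$. The approximation would thus distinguish the two cases.\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:decay}}

Let $L$ be the \topdecay slate. Each of the $k$ members of an optimal slate has $\rwd^\alpha$ at least $\opt^\alpha(G,k)$, so the same is true of every node in $L$.

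Fix $v\in L$ and consider the walks that end at $v$ and do not visit it earlier. For such a walk $\omega=(u_1,\dots,u_\ell,v)$, write $|\omega|=\ell$ and $\mu(\omega)=\prod_i1/\deg^+(u_i)$. Then $\sum_\omega\mu(\omega)=\rwd^1(v)\le n$ and $\sum_\omega\alpha^{|\omega|}\mu(\omega)=\rwd^\alpha(v)\ge1$. Let $\omega_v$ be a random walk of this kind, equal to $\omega$ with probability $\alpha^{|\omega|}\mu(\omega)/\rwd^\alpha(v)$. For every $S\ni v$,
\begin{equation}\label{eq:avoid}
\sigma^\alpha_S(v)=\rwd^\alpha(v)\cdot\Pr\bigl[\omega_v\text{ avoids }S\setminus\{v\}\bigr].
\end{equation}
For $u\ne v$, let $\pi(u,v)$ be the probability that $\omega_v$ visits $u$. By \eqref{eq:avoid} it equals $1-\sigma^\alpha_{\{u,v\}}(v)/\rwd^\alpha(v)$, so it is computable in polynomial time. By Jensen's inequality,
\[
\sum_{u\ne v}\pi(u,v)\ \le\ \mathbb{E}\,|\omega_v|\ \le\ \frac{\log\mathbb{E}\bigl[\alpha^{-|\omega_v|}\bigr]}{\log(1/\alpha)}\ \le\ \frac{\log n}{\log(1/\alpha)}\ \le\ \frac{\eta t}{2}.
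\]

We now split $L$ into $t$ classes by the usual greedy procedure for cuts. Take the nodes in any order, and put each node $v$ in a class that minimizes the sum of $\pi(u,v)+\pi(v,u)$ over the nodes $u$ already in that class. At most a $1/t$ fraction of the total weight of the pairs in $L$ ends up inside classes. That total is at most $k\eta t/2$.

Define the \emph{load} of $v$ as the sum of $\pi(u,v)$ over the other nodes $u$ in its class. The loads add up to at most $k\eta/2$, so at least $k/2$ nodes have load at most $\eta$. Some class contains at least $k/(2t)$ such nodes; let $S$ be the set of them. By \eqref{eq:avoid} and the union bound, every $v\in S$ satisfies
$\sigma^\alpha_S(v)\ge(1-\eta)\,\rwd^\alpha(v)\ge(1-\eta)\,\opt^\alpha(G,k)$.\hfill\qed

\end{document}
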